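\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\bpsi}{\overline{\psi}}
\newcommand{\st}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf UNIFORM TAIL ESTIMATES FOR NORMED SUMS\\[2mm]
OF INDEPENDENT HEAVY-TAILED VARIABLES:\\[2mm]
a short proof by truncation.}\\[5mm]
{\sc Abstract.}
\end{center}

We give a short proof of the uniform tail estimates of Ostrovsky and Sirota
for naturally normed sums of independent copies of a symmetric random variable
with tail $T(x)=x^{-r}\log^{\gamma}(x)L(\log x)$, where $0<r<2$ and $L$ is
slowly varying. It rests on Chebyshev's inequality and on the fact that
$x^rT(x)$ changes by a bounded factor when $x$ is squared. Their separate cases
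become one formula: the uniform tail has the exact order
$T(x)/\inf_{1\le y\le x}y^rT(y)$.

For tails of the same form, the order is $T(x)$, with no extra logarithm, if
$r=2$ and the summands are symmetric, or if $r>2$ and they are centered. The
original statements need two small corrections, which we justify by examples.

\medskip
{\it Key words:} tail function, natural norming, truncation, slow variation.

\section{Introduction. Notation. Statement of the problem.}

Write $T_\eta(x)=\P(|\eta|\ge x)$ for the tail of a random variable $\eta$.
We consider a variable $\xi$, not a.s.\ zero, whose tail $T=T_\xi$ usually has
the form
\begin{equation}\label{tail}
T(x)=x^{-r}\log^{\gamma}(x)\,L(\log x),\qquad x>x_0\ge e,
\end{equation}
with $r>0$, $\gamma$ real, and $L$ positive, continuous and slowly varying. Put
$$
\psi(t)=\E(1-\cos t\xi),\qquad
\bpsi(t)=\sup_{0<\lambda\le1}\frac{\psi(\lambda t)}{\psi(\lambda)},
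$$
where $0/0=0$ and $a/0=\infty$ for $a>0$. By continuity, omitting $\lambda=1$
does not change the supremum.

The {\it natural norming} is $b(1)=1$ and, for $n\ge2$, any solution
$b(n)\ge1$ of $n\psi(1/b(n))=1$. For the finitely many $n$ with no such
solution we have $n\psi(1)<1$, and we take $b(n)=1$. Thus
\begin{equation}\label{norm}
n\psi(1/b(n))\le k_n,\qquad n\psi(t/b(n))\le k_n\bpsi(t),
\end{equation}
where $k_n=1$ for $n\ge2$ and $k_1=\max(1,\psi(1))\le2$. In Section 4, as in
\cite{OS}, the norming is $b(n)=\sqrt n$ instead. For independent copies
$\xi(k)$ of $\xi$, set
$$
V(n)=\sum_{k=1}^n\xi(k),\qquad S(n)=\frac{V(n)}{b(n)},\qquad
U(x)=\sup_{n\ge1}T_{S(n)}(x).
$$
The term $n=1$ gives $U\ge T$.

\medskip
{\bf The problem is to pass from $T$ to the uniform tail $U$ by the most
elementary means, losing only a constant factor.}
\medskip

The main result of E.~Ostrovsky and L.~Sirota \cite[Section 2]{OS} concerns
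symmetric $\xi$. It consists of a general bound for $U$ by an average of
$\bpsi$ (their Theorem 2.1) and two non-improvable consequences for $0<r<2$
(their Theorems 2.3 and 2.4). These are $U\le CT$ on a class $MD$, where
$\bpsi$ behaves like $\psi$ near zero, and $U\le Cx^{-r}$ on a class $MI$,
where $\bpsi$ behaves like $t^r$. Both carry a further condition $RT$.

The proof in \cite{OS} uses the Fourier inequality for tails, a subadditivity
property of $\psi$ credited there to M.~Braverman, and an Abelian theorem for
characteristic functions. To apply the result one must also decide to which
class a given law belongs.

We use none of these tools, and we never form the characteristic function of
the sum. The general bound, which already has a short proof in \cite{OS},
comes here from Chebyshev's inequality. The real saving is in the passage to
$T$. An elementary comparison (Lemma 2.2) replaces the Abelian theorem, and the
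single relation \eqref{product} below replaces the three classes.

Our probabilistic ingredients are classical. For truncation followed by
Chebyshev's inequality see Feller \cite{F} and Pruitt \cite{P}. The principle
that $\P(|V(n)|\ge y)$ has the order $nT(y)$ far in the tail goes back at least
to Heyde \cite{H}; sharp asymptotic forms are in \cite{B,DDS}. For $r\ge2$ we
use, and reprove, an inequality of Fuk--Nagaev type \cite{FN}. Fresen \cite{Fr}
removes a similar logarithmic loss for weighted sums with power tails. Our
contribution is the short route to the results of \cite{OS} and the closed
formula for the order of $U$, which we have not seen stated elsewhere.

\st{Remark 1.1.} The two corrections to \cite{OS} are as follows. In the
general bound, the term $n=1$ needs the factor $k_1$. Also, the directions of
monotonicity in the printed definitions of $MD$ and $MI$ are interchanged
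relative to the way these classes are used. Section 5 shows that both
corrections are necessary. (The norming equation is misprinted in
\cite[(1.5)]{OS}; we use the form given in Section 8C there.)

\st{Remark 1.2.} We quote three standard properties of slowly varying
functions \cite[Theorem 1.2.1, Proposition 1.3.6, Theorem 1.5.3]{BGT}:
\begin{itemize}
\item $L(\lambda u)/L(u)\to1$ as $u\to\infty$, uniformly in $\lambda\in[1,2]$;
\item $L(u)=u^{o(1)}$;
\item if $\gamma<0$, then $f(u)=u^\gamma L(u)$ is {\it almost decreasing} for
large $u$, that is, $f(v)\le Cf(u)$ whenever $v\ge u$.
\end{itemize}
Under \eqref{tail}, put
$$
h(x)=x^rT(x),\qquad h_*(x)=\inf_{1\le y\le x}h(y).
$$
On bounded parts of $[1,\infty)$, $h$ is bounded away from $0$ and $\infty$.
The first two properties therefore give
$T(\lambda x)\sim\lambda^{-r}T(x)$ for fixed $\lambda>0$, $h(x)=x^{o(1)}$,
and, for some constant $A$,
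\begin{equation}\label{square}
A^{-1}\le h(z)/h(y)\le A,\qquad 1\le y\le z\le y^2 .
\end{equation}
For $x,y\ge1$ the product $xy$ lies between $\max(x,y)$ and its square. Hence
$h(xy)\asymp h(\max(x,y))=h(x)h(y)/h(\min(x,y))$, that is,
\begin{equation}\label{product}
\frac{T(xy)}{T(y)}\asymp\frac{T(x)}{h(\min(x,y))},\qquad x,y\ge1 .
\end{equation}

\medskip
Section 2 contains the whole proof of the main result. Sections 3 and 4 extend
the method to $r=2$ and $r>2$, and Section 5 collects comments. We write $c,C$
for positive constants independent of $n,x,y$, and $f\asymp g$ for
$cg\le f\le Cg$.

\section{Main result: heavy tails}

For $y>0$ define
$$
Q(y)=\E\min(1,\xi^2/y^2)=\frac2{y^2}\int_0^y zT(z)\,dz .
$$

\st{Lemma 2.1.} {\it If $\xi$ is symmetric, then $\P(|V(n)|\ge y)\le nQ(y)$.}

\st{Proof.} Unless some $|\xi(k)|\ge y$, the sum $V(n)$ equals the sum of the
independent centered variables $\xi(k)I(|\xi(k)|<y)$. By Chebyshev's
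inequality,
$$
\P(|V(n)|\ge y)\le nT(y)+ny^{-2}\,\E\,\xi^2I(|\xi|<y)=nQ(y).
$$
\qed

\st{Theorem 2.1.} {\it Let $\xi$ be symmetric; condition \eqref{tail} is not
needed. Then for $x>0$
\begin{equation}\label{general}
T_{S(n)}(x)\le k_n\cdot\frac x2\int_{-2/x}^{2/x}\bpsi(t)\,dt .
\end{equation}
In particular $U(x)\le\frac x2\int_{-2/x}^{2/x}\bpsi(t)\,dt$ if $\psi(1)\le1$.}

\st{Proof.} We have
$$
\int_0^2(1-\cos tu)\,dt=2-\frac{\sin2u}{u}\ge\min(1,u^2).
$$
This is clear for $|u|\ge1$, and for $|u|\le1$ Taylor's formula gives the lower
bound $\frac43u^2-\frac4{15}u^4\ge u^2$. With $b=b(n)$, Lemma 2.1 and
\eqref{norm} now yield
$$
T_{S(n)}(x)\le nQ(xb)\le\int_0^2n\psi\Big(\frac t{xb}\Big)\,dt
\le k_n\int_0^2\bpsi(t/x)\,dt .
$$
As $\bpsi$ is even, this is \eqref{general}.\qed

{\it For the rest of this section, $\xi$ is symmetric and satisfies
\eqref{tail} with $0<r<2$.}

\st{Lemma 2.2.} {\it For $y\ge1$,}
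$$
cT(y)\le\psi(1/y)\le2Q(y)\le CT(y).
$$

\st{Proof.} Since $\cos u\le0$ for $2\le|u|\le4$,
$$
\psi(1/y)\ge T(2y)-T(4y)\sim(2^{-r}-4^{-r})T(y).
$$
For bounded $y$, use $\psi(t)\ge\E(1-\cos t\xi)I(|\xi|>x_0)$. The right side is
continuous, and it is positive for $t>0$ because $|\xi|$ has positive mass and
no atoms beyond $x_0$. This proves the first inequality.

The second follows from $1-\cos u\le2\min(1,u^2)$.

For the third, split $\int_0^y zT(z)\,dz=\int_0^y z^{1-r}h(z)\,dz$ at
$\sqrt y$. By \eqref{square}, the upper part is at most $Ay^{2-r}h(y)/(2-r)$.
The lower part is at most $y^{(2-r)/2+o(1)}$, hence $O(y^{2-r}h(y))$.\qed

\st{Theorem 2.2.} {\it For $x\ge1$,}
\begin{equation}\label{main}
U(x)\le C\,\bpsi(1/x),\qquad \bpsi(1/x)\asymp\frac{T(x)}{h_*(x)} .
\end{equation}

\st{Proof.} By the two lemmas and \eqref{norm}, with $b=b(n)$,
$$
T_{S(n)}(x)\le nQ(xb)\le Cn\psi(1/(xb))\le2C\,\bpsi(1/x).
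$$
By Lemma 2.2 and \eqref{product},
$$
\bpsi(1/x)\asymp\sup_{y\ge1}\frac{T(xy)}{T(y)}
\asymp\sup_{y\ge1}\frac{T(x)}{h(\min(x,y))}=\frac{T(x)}{h_*(x)} .
$$
\qed

\st{Corollary 2.1.}

{\it {\rm(a)} We have $\bpsi(t)=O(\psi(t))$ as $t\to0+$ if and only if
$\inf_{x\ge1}h(x)>0$. In this case $T(x)\le U(x)\le CT(x)$ for $x\ge1$.

{\rm(b)} We have $\bpsi(t)=O(t^r)$ as $t\to0+$ if and only if $h$ is almost
decreasing on $[1,\infty)$. In this case $U(x)\le Cx^{-r}$ for $x\ge1$.}

\st{Proof.} For (a), combine \eqref{main} with $\psi(1/x)\asymp T(x)$. For (b),
write $T(x)/h_*(x)=x^{-r}h(x)/h_*(x)$.\qed

Parts (a) and (b) contain Theorems 2.3 and 2.4 of \cite{OS}. The classes $MD$
and $MI$ enter those theorems through the relations (2.12) and (2.13) of that
paper, which imply the hypotheses of (a) and (b) respectively. Condition $RT$
is not needed. The proofs also show that the constants in Theorem 2.2 and
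Corollary 2.1 can be taken to depend only on $r,\gamma,L,x_0$.

This completes the proof of the upper estimates. We add that Theorem 2.2 is
exact for every law under consideration.

\st{Theorem 2.3.} {\it For $x\ge1$,}
$$
U(x)\asymp\frac{T(x)}{\inf_{1\le y\le x}y^rT(y)} .
$$

\st{Proof.} We must show $U(x)\ge cT(x)/h(y)$ for $1\le y\le x$. For bounded
$y$ this follows from $U\ge T$.

We use the classical reflection bound \cite[V.5]{F}. Consider the event that
$k$ is the first index with $|\xi(k)|\ge z$. Reversing the signs of all the
other summands preserves this event and the joint law, and one of the two
resulting sums has modulus at least $z$. Summing over $k$,
$$
\P(|V(n)|\ge z)\ge\tfrac12\big(1-(1-T(z))^n\big)\ge\tfrac14\min(1,nT(z)).
$$

By Lemma 2.2, $nT(b(n))\asymp1$ for large $n$, so $\log b(n)\sim r^{-1}\log n$.
Hence $b(n)\to\infty$ and eventually $b(n+1)\le b(n)^2$. For large $y$, the
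last $n$ with $b(n)\le y$ therefore has $b=b(n)\in[\sqrt y,y]$. By
\eqref{product} and \eqref{square},
$$
nT(xb)\asymp\frac{T(xb)}{T(b)}\asymp\frac{T(x)}{h(b)}\asymp\frac{T(x)}{h(y)} .
$$
Since $T(x)/h(y)\le T(x)/T(y)\le1$, the reflection bound with $z=xb$ finishes
the proof.\qed

In particular, $U(x)\ge cx^{-r}$ always holds, and the conditions in
Corollary 2.1 are necessary as well as sufficient.

\begin{center}{\bf Examples.}\end{center}

{\bf A.} If $\gamma>0$, then $h(x)\to\infty$, so $U\asymp T$.

{\bf B.} If $\gamma<0$, then $h$ is almost decreasing, so $U(x)\asymp x^{-r}$.

{\bf C.} Let $h(x)=(\log\log x)^\kappa L(\log\log x)$ for large $x$. For the
same reasons, $U\asymp T$ if $\kappa>0$, and $U(x)\asymp x^{-r}$ if $\kappa<0$.

{\bf D.} Let $h(x)=\exp(\sqrt s\,\sin\log s)$ for large $x$, where
$s=\log\log x$. The exponent has derivative tending to $0$ in $s$, so
\eqref{tail} holds with $\gamma=0$. Here $\liminf h=0$ and $\limsup h=\infty$.
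Both estimates of Corollary 2.1 fail, but Theorem 2.3 still gives the order
of $U$.

\section{Main result: the intermediate case}

For $r\ge2$ we replace Chebyshev's inequality by a standard exponential bound
of Fuk--Nagaev type.

\st{Lemma 3.1.} {\it Let $X_1,\dots,X_n$ be independent, with $X_k\le1$,
$\E X_k\le0$ and $\sum_k\E X_k^2\le q$, where $q>0$. Then
$\P(\sum_kX_k\ge m)\le e\,q^m$ for every $m>0$.}

\st{Proof.} We may assume $q<1$. Put $\lambda=\log(1/q)$. For $u\le1$ we have
$e^{\lambda u}\le1+\lambda u+e^\lambda u^2$, by the power series if $u\ge0$ and
by Taylor's formula if $u<0$. Hence
$\E\exp(\lambda\sum_kX_k)\le\exp(e^\lambda q)=e$. Apply Markov's
inequality.\qed

\st{Theorem 3.1.} {\it Let $\xi$ be symmetric and satisfy \eqref{tail} with
$r=2$ and any $\gamma$. Then $T(x)\le U(x)\le CT(x)$ for $x\ge1$.}

\st{Proof.} Write $b=b(n)$ and $H(b)=\E\,\xi^2I(|\xi|<b)$. As in Lemma 2.2,
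$\psi(t)>0$ for $t>0$, so $b(n)\to\infty$. Since $1-\cos u\ge u^2/3$ for
$|u|\le1$, \eqref{norm} gives $nH(b)/b^2\le6$. For large $b$ we have
$H(b)\ge c$ and, by \eqref{square},
$$
H(b)\ge2\int_{\sqrt b}^bh(z)\,\frac{dz}z-h(b)\ge c\,h(b)\log b .
$$
Thus $nT(b)\le6h(b)/H(b)\le C\min(h(b),1/\log b)$ for large $n$.

If $\gamma<0$, then $h(b)\le Ch_*(b)$. If $\gamma\ge0$, then
$h(y)\log y\to\infty$, so $1/\log b\le Ch_*(b)$ for large $b$. In both cases
$nT(b)\le Ch_*(b)$, and by enlarging $C$ we include all $n$. Now
\eqref{product} gives
\begin{equation}\label{jump}
nT(xb)\le CT(x)\,\frac{nT(b)}{h_*(b)}\le CT(x),\qquad x\ge1 .
\end{equation}
In particular $nQ(b)=nH(b)/b^2+nT(b)\le C$, and therefore
$$
x^2nQ(xb)=nQ(b)+2\int_1^xu\,nT(ub)\,du
\le C+C\int_1^xh(u)\,\frac{du}u\le Cx^{1/2}.
$$

Apply Lemma 3.1 to $X_k=\pm\xi(k)I(|\xi(k)|<xb)/(xb)$, with $m=2$ and
$q=nQ(xb)\le Cx^{-3/2}$. We obtain
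$$
T_{S(n)}(2x)\le nT(xb)+2eq^2\le CT(x)+Cx^{-3}\le CT(2x),\qquad x\ge1 .
$$
On $[1,2]$ the assertion is trivial.\qed

\st{Remark 3.1.} This implies both parts of \cite[Theorem 3.1]{OS} and closes
the logarithmic gap noted in \cite[Remark 3.1]{OS}.

\section{Main result: moderate tails}

{\it In this section $\E\xi=0$, $\sigma^2=\E\xi^2$ and $b(n)=\sqrt n$. Symmetry
is not assumed.}

\st{Theorem 4.1.} {\it If \eqref{tail} holds with $r>2$, then
$T(x)\le U(x)\le CT(x)$ for $x\ge1$.}

\st{Proof.} Let $b=\sqrt n$ and $x>0$. The variables $X_k=\min(1,\xi(k)/(xb))$
satisfy Lemma 3.1 with $q=\sigma^2/x^2$. Taking $m=r$, we get
$$
\P(S(n)\ge rx)\le n\P(\xi\ge xb)+e(\sigma/x)^{2r}.
$$
Add the same bound for $-\xi$:
\begin{equation}\label{moderate}
T_{S(n)}(rx)\le nT(xb)+2e(\sigma/x)^{2r}.
\end{equation}
Here $nT(b)=b^{2-r+o(1)}$ and $h_*(b)=b^{o(1)}$. So $nT(b)\le Ch_*(b)$, and
\eqref{jump} holds again. For $x\ge1$ the right side of \eqref{moderate} is
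therefore at most $CT(rx)$. On $[1,r]$ the assertion is trivial.\qed

\st{Remark 4.1.} Thus the exponent $\gamma+1$ in \cite[(4.9)]{OS} can be
lowered to $\gamma$, which answers the question in \cite[Remark 4.1]{OS}.

\st{Remark 4.2.} Inequality \eqref{moderate} uses only $\E\xi=0$ and
$\sigma<\infty$, and its last term may be replaced by
$2e\min(1,(\sigma/x)^{2r})$. Integration against $px^{p-1}dx$ gives, for
$2\le p\le r$,
$$
r^{-p}\,\E|S(n)|^p\le n^{1-p/2}\E|\xi|^p+4e\sigma^p\le(1+4e)\,\E|\xi|^p .
$$
Hence $\|S(n)\|_p\le4r\|\xi\|_p$. This is the form of Rosenthal's inequality on
which Theorems 4.1 and 4.2 of \cite{OS} rest.

\section{Concluding remarks}

{\bf A. The factor $k_1$ cannot be omitted.}
\medskip

Mix the symmetric law on $\{-e,e\}$, with weight $0.9$, and the Cauchy law of
scale $0.01$, with weight $0.1$. Then \eqref{tail} holds with $r=1$, $\gamma=0$
and $x_0=e$. A ratio of sums is at most the larger of the two ratios. By
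concavity of $\sin(\lambda e/2)$ and of $1-e^{-\lambda/100}$ on $[0,1]$,
$$
\bpsi(t/e)\le\max\Big(\frac{t^2}{4\sin^2(e/2)},\ \frac{t}{100e(1-e^{-1/100})}\Big)
\le\max(0.27t^2,\ 0.38t),\qquad t\ge0 .
$$
So $\int_0^2\bpsi(t/e)\,dt<0.85$, while $T(e)\ge0.9$. Without $k_1$,
inequality \eqref{general} fails at $n=1$, $x=e$.

\medskip\noindent
{\bf B. The classes $MD$ and $MI$.}
\medskip

Let $\xi$ be symmetric and satisfy \eqref{tail} with $0<r<2$. The classes are
defined in \cite{OS} by monotonicity of
$\lambda\mapsto\psi(\lambda t)/\psi(\lambda)$ on $(0,1)$ for small $t$.
Corollary 2.1 covers both directions.
\begin{itemize}
\item If the ratio is non-decreasing, then $\bpsi(t)=\psi(t)/\psi(1)$, and
part (a) applies.
\item If it is non-increasing, then $\bpsi(t)$ is its limit as $\lambda\to0$.
This limit is $O(t^r)$ by Lemma 2.2, and part (b) applies.
\end{itemize}
The formulas (2.12), (2.13) and the examples in \cite{OS} call the first case
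$MD$ and the second $MI$. The printed definitions do the opposite, and on that
reading Theorem 2.3 of \cite{OS} is false.

To see this, take $\psi(t)=\min(1,\int_{1/2}^1|t|^p\,dp)$. The function
$1-\psi$ is even, convex on $[0,\infty)$ and compactly supported. By P\'olya's
criterion it is the characteristic function of a symmetric law with a density.
By H\"older's inequality $\log\psi(e^s)$ is convex for $s\le0$, so the ratio is
non-increasing for $t\le1$.

Pitman's theorem \cite[Theorem 8.1.10]{BGT} states that, for $0<r<2$ and slowly
varying $\ell$, the relation $\psi(t)\sim t^r\ell(1/t)$ as $t\to0+$ is
equivalent to $T(x)\sim\frac2\pi\Gamma(r)\sin(\pi r/2)\,x^{-r}\ell(x)$. Here
$\psi(t)\sim t^{1/2}/\log(1/t)$, so \eqref{tail} holds with $r=1/2$ and
$\gamma=-1$. Condition $RT$, which says $\int_0^2\psi(t/x)\,dt=O(T(x))$, follows
from Lemma 2.2 and the bound $\psi(t/x)\le2Q(x/2)$ for $0\le t\le2$. Yet
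Example B gives $U(x)\asymp T(x)\log x$ for large $x$.

\medskip\noindent
{\bf C. The first terms of the norming.}
\medskip

Under \eqref{tail}, for each fixed $n$ and any $b(n)>0$,
$$
T_{S(n)}(x)\le nT(xb(n)/n)\le C_nT(x),\qquad x\ge1 .
$$
So changing finitely many values $b(n)$, $n\ge2$, affects only the constants in
Theorems 2.2, 2.3 and 3.1.

\medskip\noindent
{\bf D. Scope.}
\medskip

We have not treated the supplementary parts of \cite{OS}, among them
martingales, superheavy tails, random fields, and non-symmetric summands with
$r\le2$.

\end{document}
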